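# An Exponential Quantum Advantage in Two-Party Differential Privacy through a Hybrid Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid mechanisms randomize classical data, encode it in a quantum state, depolarize the state and measure it. Experiments suggest that they can be more accurate than classical noise at the same privacy budget. We prove such an advantage over *all* classical protocols, in a setting where the data and the measurement belong to two parties who both require differential privacy (DP).

Each party holds $n$ classical records, which are $d\times d$ matrices. The goal is to estimate one explicit U-statistic with values in $[0,1]$, with no promise on the inputs. For $\varepsilon\le1$, a hybrid protocol with one quantum message attains error $O(\log n\log d\sqrt{\log(1/\delta)}/(\varepsilon n))$ under $(\varepsilon,\delta)$-DP. Its privacy holds against an arbitrary, unbounded quantum adversary. In contrast, if $\delta\le 1/(100n)$ and $d\ge\widetilde\Omega(n^6(1+\varepsilon)^3)$, every information-theoretically private classical protocol has constant error, however many rounds it uses. A small constant error thus requires $\widetilde O(\log d)$ users with quantum communication and $\widetilde\Omega(d^{1/6})$ users without it.

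## 1 Introduction

Ngo et al. (2026) proposed HYPER-Q, a pipeline of classical randomization, quantum encoding, depolarizing noise and measurement. They proved that the quantum stages amplify the privacy of the classical stage. In their experiments the pipeline was more accurate on average than three classical baselines with the same budget. This raises the question of whether a hybrid mechanism can beat every classical alternative.

For a single data holder it cannot, apart from running time. The pipeline has classical input and output, so a classical machine can sample the same distribution. That simulation, however, needs the data and the measurement in one place. In private inference they are often apart: a client holds the data, and a server holds a model built from its own sensitive records.

This is the two-party model of McGregor et al. (2010). Classical parties in this model may exchange any number of messages of any length. We show that there is a statistic for which none of this helps, while the hybrid pipeline is almost as accurate as a trusted curator.

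**Contributions.** All results concern the statistic $\Phi$ in (1), and adjacent datasets differ in one record.

**(i) A two-party hybrid mechanism.** We give a protocol with classical inputs and a classical output. It protects each party against every quantum strategy of the other, provided that the honest party's own laboratory is private (Theorem 4.1).

**(ii) Utility analysis.** For $\varepsilon\le1$ and any fixed depolarizing rate in $(0,1)$, its error on every input is $\widetilde O(1/(\varepsilon n))$ under approximate DP and $\widetilde O(1/\sqrt{\varepsilon n})$ under pure DP (Theorem 4.2).

**(iii) A lower bound for interactive classical protocols.** For $\delta\le1/(100n)$ and $d$ a large enough polynomial in $n$ and $1+\varepsilon$, every $(\varepsilon,\delta)$-DP classical protocol has constant error (Theorem 5.1). This holds even if both parties follow the protocol.

## 2 Preliminary

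### 2.1 Quantum Information Basics

A *state* is a positive semidefinite matrix of trace one, and an *effect* is a matrix $0\le E\le I$. A POVM is a family of effects summing to $I$. On a state $\rho$, the effect $E$ occurs with probability $\operatorname{Tr}[E\rho]$. Two states are *$r$-similar* if $\rho\le r\rho'$ and $\rho'\le r\rho$.

We write $\|\cdot\|$ for the operator norm, $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_p$ for $L^p$ norms. Throughout, $n,d\ge2$ and $\ell=\log(2d)$. The letter $C$ denotes absolute constants that may change from line to line.

### 2.2 Differential Privacy

A mechanism is $(\varepsilon,\delta)$-DP if the probabilities $p,p'$ of any event on adjacent inputs satisfy $p\le e^\varepsilon p'+\delta$. For a quantum output, events are effects. Alice holds a dataset $S$ and Bob holds a dataset $T$.

**Definition 2.1 (Classical protocols).** The parties use randomness and exchange finite bit strings for any number of rounds. The output is a function of the transcript $Z$. The protocol is $(\varepsilon,\delta)$-DP if $Z$ is $(\varepsilon,\delta)$-DP with respect to each of $S$ and $T$.

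**Definition 2.2 (Arbitrary adversaries).** A quantum protocol is $(\varepsilon,\delta)$-DP *against arbitrary adversaries* if the following holds for either honest party. For every quantum strategy of the other party, that party's final state is $(\varepsilon,\delta)$-DP with respect to the honest dataset.

The adversary may use entanglement, keep messages and deviate freely. The honest party's coins and discarded systems, including the environment of its noise channel, stay private.

## 3 Related Works

**Differential Privacy in Classical Settings.** McGregor et al. (2010) showed that two-party DP can be far less accurate than a trusted curator, and related pure DP to information cost. Cryptography closes this gap for computationally bounded parties, and for the inner product it is needed (Haitner et al., 2022).

Our lower bound draws on fingerprinting (Bun et al., 2014; Kamath et al., 2022), on max-information (Rogers et al., 2016), and on the comparison of Fisher and mutual information by Barnes and Özgür (2021). Down-weighting records with few similar neighbors follows Tsfadia et al. (2022) and Ashtiani and Liaw (2022).

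**Differential Privacy in Quantum Settings.** The privacy of depolarizing noise was studied by Du et al. (2021), Hirche et al. (2023) and Ngo et al. (2026). Nam et al. (2025) and Yoshida (2026) found constant-factor advantages in local DP.

The closest work is Alabi and Khabiboulline (2026). For two-party Hamming distance they obtain a quantum advantage of order $\sqrt n$ in error. Their privacy guarantee covers only parties that are honest in Klauck's message-preserving sense, and fails against a party that keeps a message. They leave open whether quantum communication can improve accuracy against such parties. We show that it can, by a factor $\widetilde\Omega(n)$, for a different function with larger records. We do not settle the question for Hamming distance.

**Communication Complexity.** Our statistic is related to the vector-in-subspace problem (Raz, 1999). Its interactive communication and information costs are $\Omega(d^{1/3})$ (Klartag and Regev, 2011; Kerenidis et al., 2012), and Lemma B.6 is a Gaussian, higher-rank analogue of the Klartag–Regev sampling theorem. These bounds do not yield a lower bound for $\delta>0$. If all users hold the same vector, approximate DP allows it to be published exactly.

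## 4 Two-Party Hybrid Mechanism

### 4.1 Mechanism Overview

Alice's records $\rho_1,\dots,\rho_n$ are real $d\times d$ states, given by their entries. One may think of them as the normalized feature covariances of her users. Bob's records $E_1,\dots,E_n$ are real $d\times d$ effects, which act as quadratic scoring rules. Write $\bar\rho$ and $\bar E$ for the two averages. The target is

$$
\Phi(S,T)=\frac1{n^2(n-1)}\sum_{u\ne v}\sum_{w}\mathbf 1[\rho_u,\rho_v\text{ are 2-similar}]\;\operatorname{Tr}[E_w\rho_u].\tag{1}
$$

This is an average score in which each of Alice's users is weighted by the fraction of users resembling her. Its sensitivity is at most $2/n$, so a curator using Laplace noise has error $O(1/(\varepsilon n))$.

Let $N_u$ be the number of users 2-similar to $u$, including $u$. Let $c_u$ be the largest $c$ such that $u$ lies in a set of users in which everyone is 4-similar to at least $c$ members, again counting herself. The users 2-similar to $u$ form such a set, so $c_u\ge N_u$.

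The protocol uses the $J=\lfloor\log_2n\rfloor+1$ scales $m=1,2,4,\ldots\le n$. At scale $m$, put

$$
b_u=\min\{1,(N_u/m-1)_+\},\qquad \theta_u=\exp\big(-2\ell\,(1-c_u/m)_+\big).
$$

Fix $\eta\in(0,1)$. One *shot* at scale $m$ has four stages.

**Classical Noise Function.** Alice picks $u$ uniformly. With probability $\theta_u$, she draws a unit eigenvector $y$ of $\rho_u$ according to the eigenvalues, and an independent sign $s$ with mean $b_u/2$. Otherwise $y$ is a uniform basis vector and $s$ is a uniform sign.

**Quantum Encoding Function.** She prepares the amplitude encoding $|s\rangle\otimes|y\rangle$ in dimension $2d$, where $\sigma_z|s\rangle=s|s\rangle$.

**Depolarizing Noise Channel.** She replaces it by $I/(2d)$ with probability $\eta$ and sends it. With $\omega_u=\frac12(I+\frac12b_u\sigma_z)$ and $\bar\theta=\frac1n\sum_u\theta_u$, Bob receives

$$
\tau_m(S)=\frac{1-\eta}{n}\sum_u\theta_u\,\omega_u\otimes\rho_u+\big(1-(1-\eta)\bar\theta\big)\frac I{2d}.\tag{2}
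$$

**Measurement Function.** Bob measures $M_\pm(T)=\frac12\big(I\pm\frac12\sigma_z\otimes\bar E\big)$ and announces the outcome $\pm1$.

Let $\varepsilon_m=51\ell/(\eta m)$. The parties run $\lfloor x_m\rfloor$ independent shots at scale $m$, where

$$
x_m=\frac{\varepsilon}{J\varepsilon_m}\quad(\delta=0),\qquad x_m=\frac{\varepsilon^2}{16J\varepsilon_m^2\log(1/\delta)}\quad(\delta>0).
$$

All shots can be sent in one message. If $o_m$ is the mean outcome at scale $m$, the output is

$$
\widehat\Phi=\frac4{(1-\eta)(n-1)}\sum_{m:\,x_m\ge1}m\,o_m .
$$

### 4.2 Differential Privacy Bound

**Theorem 4.1 (Privacy).** *For $0<\varepsilon\le1$ and $0\le\delta\le1/e$, the protocol is $(\varepsilon,\delta)$-DP against arbitrary adversaries.*

The classical vector $y$ may identify its user, so the first stage alone can fail with probability $1/n$ per shot. After encoding, a typical user's contribution is dominated in the operator order by those of similar users. An atypical user's contribution is dominated by the depolarizing noise. Each shot therefore satisfies pure DP.

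### 4.3 Utility Bound

**Theorem 4.2 (Utility).** *In the setting of Theorem 4.1, for all $S$ and $T$,*

$$
\big(\mathbb E(\widehat\Phi-\Phi)^2\big)^{1/2}=
\begin{cases}
O_\eta\Big(\sqrt{\dfrac{\log n\,\log d}{\varepsilon n}}\Big),&\delta=0,\\[3mm]
O_\eta\Big(\dfrac{\log n\,\log d\,\sqrt{\log(1/\delta)}}{\varepsilon n}\Big),&\delta>0.
\end{cases}
$$

## 5 Comparison with Classical Protocols

**Theorem 5.1 (Classical lower bound).** *There is an absolute constant $C_0$ with the following property. Let $\varepsilon\ge0$, $\delta\le1/(100n)$ and*

$$
d\ge C_0\,n^6(1+\varepsilon)^3\log^{12}(2d).
$$

*Every $(\varepsilon,\delta)$-DP classical protocol has an input on which, with probability greater than $1/3$, its output differs from $\Phi$ by more than $1/2000$.*

A restriction $\delta=O(1/n)$ is necessary. Publishing a constant number of random records is $(0,O(1/n))$-DP and achieves any fixed error.

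The proof gives each party noisy copies of a hidden matrix. Privacy limits how fast the law of the transcript can change when either hidden matrix moves. Alice's matrix is built from blocks of doubling size, so that the permitted moves mix it in polylogarithmic time. It follows that a typical transcript reveals only $\widetilde O(n^2(1+\varepsilon))$ bits about each matrix. A martingale argument then shows that such transcripts cannot detect a correlation between the two.

Substituting parameters in the three theorems gives the following.

**Corollary 5.2.**

1. *Let $d=n^{10}$ with $n$ large. The hybrid protocol is $(1,n^{-2})$-DP with error $O(\log^{5/2}n/n)$. Every classical protocol that is even $(n,1/(100n))$-DP has error $\Omega(1)$.*
2. *Error at most $1/2000$ with probability $2/3$ is achieved under $(1,0)$-DP by the hybrid protocol with $n=O(\log d\log\log d)$. A classical $(1,1/(100n))$-DP protocol needs $n=\Omega(d^{1/6}/\log^2d)$.*

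## 6 Conclusion

When data and measurement have different owners, a hybrid mechanism can match a trusted curator up to logarithmic factors on a task where classical protocols have constant error. The result needs no computational assumption and no trust in the other party. It does use amplitude encoding and records of size polynomial in $n$. We leave open whether a similar gap exists for one-bit records, and we do not claim that the exponent $1/6$ is optimal.

# Appendix

## A Additional Background

**(F1) Composition** (Bun and Steinke, 2016). Independent randomized responses with parameters $\varepsilon_j$ are jointly $(\sum_j\varepsilon_j,0)$-DP. They are also $(r+2\sqrt{r\log(1/\delta)},\delta)$-DP, where $r=\frac12\sum_j\varepsilon_j^2$.

**(F2) Gaussian matrices.** A standard Gaussian $a\times b$ matrix $X$ satisfies $\mathbb E\|X\|\le\sqrt a+\sqrt b$ and $\Pr[\|X\|>\sqrt a+\sqrt b+t]\le e^{-t^2/2}$. If $b\ge2a\ge8$, then $\mathbb E\,\sigma_{\min}(X)^{-2}\le C/b$ (integrate Halko et al., 2011, Proposition 10.4). For square $X$, we call $(X+X^\top)/2$ a *standard symmetric Gaussian*. It is standard for the Frobenius inner product.

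**(F3) Hermite expansion** (Bakry et al., 2014). On Gaussian space, let $F^{=j}$ and $F^{>k}$ be the parts of $F$ of degree $j$ and of degree above $k$. Then $\|\nabla F\|_2^2=\sum_jj\|F^{=j}\|_2^2$. A polynomial of degree at most $k$ satisfies $\|F\|_4\le3^{k/2}\|F\|_2$.

**(F4) Strong log-concavity** (Bakry et al., 2014). Let $\mu\propto e^{-V}$, where $V-a|x|^2/2$ is convex and may take the value $+\infty$. Then $\operatorname{Cov}\mu\le I/a$. Every $r$-Lipschitz $\varphi$ satisfies $\mathbb Ee^{\varphi-\mathbb E\varphi}\le e^{r^2/(2a)}$. Every $\nu$ has a coupling with $\mu$ of mean squared distance at most $2\,\mathrm{KL}(\nu\|\mu)/a$.

**(F5) Filtering** (Fujisaki et al., 1972). Let $Y_t=tX+\mathsf B_t$, with $\mathsf B$ a Brownian motion independent of $(X,u)$, $X$ square integrable and $u$ bounded. Let $\mathbb E_t$ condition on $(Y_s)_{s\le t}$. Then $U_t=\mathbb E_tu$ satisfies

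$$
dU_t=\langle\mathbb E_t[uX]-U_t\,\mathbb E_tX,\;d\widetilde{\mathsf B}_t\rangle
$$

for a Brownian motion $\widetilde{\mathsf B}$.

## B Technical Proofs

### B.1 Proof of Theorem 4.1 and Supporting Lemma

**Lemma B.1.** *For adjacent inputs, $\tau_m(S)\le e^{\varepsilon_m}\tau_m(S')$ and $M_\pm(T)\le e^{\varepsilon_m}M_\pm(T')$.*

*Proof.* We have $M_\pm\ge I/4$ and $\|M_\pm(T)-M_\pm(T')\|\le1/(4n)$. This gives the second claim, since $\varepsilon_m\ge1/n$. For $m<4$, the first claim follows from $\tau_m(S)\le I\le(2d/\eta)\tau_m(S')$.

Let $m\ge4$, let $S,S'$ differ in user $w$, and use primes for $S'$. Put $P_u=\theta_u\omega_u\otimes\rho_u$ and $A=\sum_{u\ne w}P_u$. For $u\ne w$, both $N_u$ and $c_u$ change by at most one. For $c_u$, this is seen by deleting $w$ from a witnessing set. The eigenvalues of $\omega_u$ lie in $[1/4,3/4]$, so

$$
A\le e^{(2\ell+1)/m}A'.
$$

If $c_w\ge m/2$, the set witnessing $c_w$ contains at least $m/4$ other users $u$ that are 4-similar to $w$. Each has $c_u\ge c_w$, and hence $P_w\le12P_u$. If $c_w<m/2$, then $\theta_w\le1/(2d)$. In both cases,

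$$
P_w\le\frac{48}mA+\frac I{2d}.
$$

The coefficient $r=1-(1-\eta)\bar\theta$ satisfies $r'\ge\eta$ and $|r-r'|\le2\ell/m+1/n$. By (2),

$$
\tau_m(S)\le e^{(2\ell+49)/m}\,\frac{1-\eta}nA'+\Big(r'+\frac{2\ell+2}m\Big)\frac I{2d}\le e^{\varepsilon_m}\tau_m(S').\qquad\square
$$

*Proof of Theorem 4.1.* We use the reduction to randomized response of Kairouz et al. (2015). Fix adjacent inputs of Alice. Write $\tau,\tau'$ for the two states of a shot, and put $\lambda=e^{\varepsilon_m}$. By Lemma B.1,

$$
\tau^0=\frac{\lambda\tau-\tau'}{\lambda-1},\qquad\tau^1=\frac{\lambda\tau'-\tau}{\lambda-1}
$$

are states. Moreover $\tau=(\lambda\tau^0+\tau^1)/(1+\lambda)$ and $\tau'=(\tau^0+\lambda\tau^1)/(1+\lambda)$. So the shot can be produced from one $\varepsilon_m$-randomized response to the bit that selects between the two inputs.

The same formulas decompose Bob's two POVMs into mixtures of two fixed POVMs. Bob returns only outcomes, and only for the prescribed number of shots. His channel is linear in the POVM, so the decomposition holds on entangled inputs too.

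In either case, the adversary's final state is a fixed channel applied to independent randomized responses. The shot counts give $\sum_m x_m\varepsilon_m\le\varepsilon$ when $\delta=0$, and $\sum_m x_m\varepsilon_m^2\le\varepsilon^2/(16\log(1/\delta))$ otherwise. Now apply (F1). $\square$

### B.2 Proof of Theorem 4.2

Let $g_m=\frac1n\sum_ub_u\operatorname{Tr}[\bar E\rho_u]\in[0,1]$, with $b_u$ taken at scale $m$. Since $\sum_m\min\{m,(N_u-m)_+\}=N_u-1$,

$$
\Phi=\frac1{n-1}\sum_mm\,g_m .
$$

If $b_u>0$, then $c_u\ge N_u>m$ and $\theta_u=1$. By (2), an outcome at scale $m$ therefore has mean $(1-\eta)g_m/4$, and its variance is at most one.

The scales with $x_m\ge1$ contribute variance $O_\eta(n^{-2}\sum_m m^2/x_m)$. If $m_0$ is the largest omitted scale, the squared bias is at most $4m_0^2/(n-1)^2$, and $x_{m_0}<1$. Hence

$$
\mathbb E(\widehat\Phi-\Phi)^2=O_\eta\Big(n^{-2}\sum_mm^2/x_m\Big).
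$$

The sum is $O_\eta(nJ\ell/\varepsilon)$ for $\delta=0$, and $O_\eta(J^2\ell^2\log(1/\delta)/\varepsilon^2)$ for $\delta>0$. $\square$

### B.3 Proof of Theorem 5.1 and Supporting Lemmas

Put $h=n^2(1+\varepsilon)$ and $k=\lceil C_1h\ell^4\rceil$, where the absolute constant $C_1$ is fixed in Lemma B.5. By choosing $C_0$ afterwards, we may assume that $d/k^3$ exceeds any given constant.

**Alice's input.** Let $k_i=2^{i-1}k$, and let $L=O(\ell)$ be the least index with $k_L\ge2d$. Put $d_i=k_1+\dots+k_i\le2k_i$. Her hidden matrix is a standard Gaussian $G=[G_1\cdots G_L]$, where $G_i$ is $d\times k_i$. Call the columns of $G_i$ *level $i$*. Set

$$
B=G\Lambda^{1/2},\qquad\Lambda=\bigoplus_i\frac{I_{k_i}}{i^2k_i},\qquad\rho(B)=\frac{BB^\top}{|B|^2}.
$$

These weights resemble the embezzling spectrum of van Dam and Hayden (2003).

Let $\gamma=1/(20L)$ and $\varsigma_i=\gamma/(8\sqrt{d_i})$. Let $W_i$ be independent $d_i\times d_i$ matrices with densities

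$$
\pi_i(W)\propto\chi(W)^2e^{-|W-I|^2/(2\varsigma_i^2)},\qquad\chi(W)=\min\{1,(2-2\|W-I\|/\gamma)_+\}.
$$

Extend each $W_i$ by the identity to size $d_L$. Given $G$, Alice's records are independent copies of $\rho(BW_1\cdots W_L)$.

Always $\|W_i-I\|\le\gamma$, and $((1+\gamma)/(1-\gamma))^{2L}\le\sqrt2$. So each record is $\sqrt2$-similar to $\rho(B)$. All records are then 2-similar, and $\Phi=\operatorname{Tr}[\bar E\bar\rho]$.

**Bob's input.** Let $t_*=1/(256d)$, and let $\Gamma,\Gamma_1,\dots,\Gamma_n$ be independent standard symmetric Gaussians. His hidden matrix is

$$
Y=t_*HH^\top+\sqrt{t_*}\,\Gamma .
$$

In the *planted* case, $H=G_1$. In the *null* case, $H$ is an independent copy of $G_1$. His record $E_w$ is $I/2+Y+\sqrt{t_*}\,\Gamma_w$ if this is an effect, and $I/2$ otherwise.

The first lemma converts privacy into a gradient bound. A power mean takes the place of the ordinary mean, which suppresses the events on which privacy fails.

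**Lemma B.2.** *Let $K(z|S)$ be an $(\varepsilon,\delta)$-DP mechanism with countable range and $\delta\le1/(100n)$. Define $q\in[1/2,1)$ by $q/(1-q)=100n(1+\varepsilon)$. For $n$ i.i.d. records, put*

$$
p_z=\mathbb EK(z|S),\qquad f_z=\big(\mathbb EK(z|S)^q\big)^{1/(2q)}.
$$

*(a) We have $f_z^2\le p_z$ and $\sum_zf_z^2\ge0.95$.*

*(b) Suppose that each record is a fixed function of a variable with density $\pi_A$, for a Euclidean parameter $A$. Suppose that $A\mapsto\sqrt{\pi_A}$ is differentiable in $L^2$ at $0$, with score $\xi'+\xi''$. Assume that both parts are centered, that $\mathbb Ee^{\langle A,\xi'\rangle}\le e^{v|A|^2/2}$ for all $A$, and that $\mathbb E|\xi''|^2\le v$. Then each $f_z$ is differentiable at $0$, and $\sum_z|\nabla_Af_z|^2\le Cvh$.*

*Proof.* (a) The first claim is Jensen's inequality. Let $K_j$ be the law of $Z$ given the first $j$ records. Privacy gives $K_j(\cdot)\le e^\varepsilon K_{j-1}(\cdot)+\delta$ on all events. So the set where $K_j>2e^\varepsilon K_{j-1}$ has $K_j$-probability at most $2\delta$.

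By a union bound, the event $\mathcal G=\{K(Z|S)\le e^{n(1+\varepsilon)}p_Z\}$ has probability at least $0.98$. Now

$$
f_z^2=p_z\Big(\mathbb E\big[(K(z|S)/p_z)^{q-1}\,\big|\,Z=z\big]\Big)^{1/q}\ge p_z\,e^{-1/100}\Pr[\mathcal G|Z=z]^2 .
$$

Summing and using Jensen's inequality gives $\sum_zf_z^2\ge e^{-1/100}(0.98)^2>0.95$.

(b) We have $f_z=\|K^{q/2}\sqrt{\pi_A^{\otimes n}}\|_2^{1/q}$. This is differentiable at $0$, with zero gradient if $f_z=0$, because $1/q>1$.

For $f_z>0$, let $P=\pi_0^{\otimes n}$ and $dQ_z=(K/f_z^2)^q\,dP$. Let $\Xi',\Xi''$ be the sums of the two parts of the score over the $n$ records. Then $\nabla f_z=\frac{f_z}{2q}\mathbb E_{Q_z}[\Xi'+\Xi'']$.

The variational formula for relative entropy gives $|\mathbb E_{Q_z}\Xi'|^2\le2nv\,\mathrm{KL}(Q_z\|P)$. By Jensen's inequality,

$$
\mathrm{KL}(Q_z\|P)=\frac q{1-q}\,\mathbb E_{Q_z}\log\big((K/f_z^2)^{1-q}\big)\le\frac q{1-q}\log\frac{p_z}{f_z^2}.
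$$

Since $\sum_zf_z^2\log(p_z/f_z^2)\le1$, we get $\sum_zf_z^2|\mathbb E_{Q_z}\Xi'|^2\le200vh$.

Hölder's inequality gives $\sum_zf_z^{2(1-q)}K(z|S)^q\le1$ for every $S$. Therefore $\sum_zf_z^2\,\mathbb E_{Q_z}|\Xi''|^2\le\mathbb E_P|\Xi''|^2\le nv$. The two bounds prove (b). $\square$

For a mechanism as in Lemma B.2, let $f_z(B)$ be the value of $f_z$ on Alice's records. Let $\mathcal D_if_z(B)$ be the gradient at $A=0$ of $A\mapsto f_z(B(I+A))$, where $A$ ranges over the leading $d_i\times d_i$ block.

**Lemma B.3.** *For every $B\ne0$ and $i\le L$, $\sum_z|\mathcal D_if_z(B)|^2\le ChL^2k_i$.*

*Proof.* Let $V=W_1\cdots W_{i-1}$ and $\widetilde A=V^{-1}AV$. Then $\widetilde A$ lies in the same block as $A$, and $|\widetilde A|\le2|A|$. Replacing $B$ by $B(I+A)$ has the same effect on a record as replacing $W_i$ by $(I+\widetilde A)W_i$.

Given $W_1,\dots,W_{i-1}$, the latter matrix has density $\pi_i((I+\widetilde A)^{-1}W)\,|\det(I+\widetilde A)|^{-d_i}$. Since $\sqrt{\pi_i}$ is Lipschitz with compact support, the square root of the joint density is differentiable in $L^2$. The score in direction $A$ is

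$$
\varsigma_i^{-2}\langle W_i-I,\widetilde AW_i\rangle-2\langle\nabla\chi/\chi,\widetilde AW_i\rangle-d_i\operatorname{Tr}\widetilde A .
$$

It has conditional mean zero. So it is the sum of its first two terms, each centered conditionally. These define $\langle A,\xi'\rangle$ and $\langle A,\xi''\rangle$.

The cutoff $\chi$ is log-concave, so (F4) applies to $\pi_i$ with $a=\varsigma_i^{-2}$. On the convex support, the first term is $3|A|\varsigma_i^{-2}$-Lipschitz. Hence $\xi'$ satisfies the required bound with $v=9\varsigma_i^{-2}\le CL^2k_i$.

Next, $|\nabla\chi|\le2/\gamma$. Without the cutoff, the Gaussian law gives $\chi=1$ probability at least $1/2$, by (F2) and Markov's inequality. Thus $\mathbb E_{\pi_i}|\nabla\chi/\chi|^2\le8/\gamma^2$, and $\mathbb E|\xi''|^2\le CL^2$. Apply Lemma B.2(b). $\square$

Lemma B.3 controls rotations between adjacent levels. These rotations, together with derivatives in the last level, control all high Hermite degrees. For columns $a,b$, let $R_{ab}=\sum_r(G_{ra}\partial_{rb}-G_{rb}\partial_{ra})$. Define

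$$
\mathcal E(F)=\sum_{i<L}\frac1{k_{i+1}}\sum_{\substack{a\in\text{level }i\\ b\in\text{level }i+1}}\|R_{ab}F\|_2^2+\|\nabla_{G_L}F\|_2^2 .
$$

**Lemma B.4.** *Every $F$ in the Gaussian Sobolev space $W^{1,2}$ satisfies $k\|F^{>k}\|_2^2\le32L\,\mathcal E(F)$.*

*Proof.* Let $\partial^*_{ra}=G_{ra}-\partial_{ra}$ and $e_{ab}=\sum_r\partial_{ra}^*\partial_{rb}$. Then $R_{ab}=e_{ab}-e_{ba}$. These operators preserve Hermite degree, so $\mathcal E(F)=\sum_j\mathcal E(F^{=j})$. We may thus assume that $F$ has pure degree $j>k$ and $\|F\|_2=1$.

The operator $\mathcal N_i=\sum_{a\in\text{level }i}e_{aa}$ counts the degree in level $i$. The numbers $n_i=\langle F,\mathcal N_iF\rangle$ sum to $j$. Choose $i$ with $n_i$ largest, so that $n_i\ge j/L$. If $i=L$, then $\mathcal E(F)\ge n_L\ge k/L$.

Otherwise, let $a$ and $b$ range over levels $i$ and $i+1$. The relation $[\partial,\partial^*]=1$ gives

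$$
\|e_{ba}F\|_2^2=\langle F,e_{aa}F\rangle+Q_{ab},\qquad\|e_{ab}F\|_2^2=\langle F,e_{bb}F\rangle+Q_{ab},
$$

where $Q_{ab}=\sum_{r,s}\langle\partial_{ra}\partial_{sb}F,\partial_{rb}\partial_{sa}F\rangle$. By Cauchy–Schwarz, $\sum_{a,b}Q_{ab}\le\langle F,\mathcal N_i\mathcal N_{i+1}F\rangle\le jn_i$.

Put $x^2=\sum_{a,b}\|e_{ba}F\|_2^2$ and $y^2=\sum_{a,b}\|e_{ab}F\|_2^2$. Then

$$
x^2-y^2=k_{i+1}n_i-k_in_{i+1}\ge\tfrac12k_{i+1}n_i,\qquad x^2\le(k_{i+1}+j)n_i .
$$

By the triangle inequality,

$$
\mathcal E(F)\ge\frac{(x-y)^2}{k_{i+1}}\ge\frac{(x^2-y^2)^2}{4x^2k_{i+1}}\ge\frac{k_{i+1}\,j}{16L(k_{i+1}+j)}\ge\frac k{32L}.\qquad\square
$$

Now fix an $(\varepsilon,\delta)$-DP classical protocol. Grouping the message probabilities by sender gives

$$
\Pr[Z=z|S,T]=\alpha_z(S)\beta_z(T).
$$

Let $\alpha_z(G)$ and $\beta_z(Y)$ be the averages over the records, given the hidden matrices. The null probability of $z$ is $p_z=\mathbb E\alpha_z\,\mathbb E\beta_z$. For $p_z>0$, define the truncated posterior densities

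$$
u_z(G)=\min\Big\{\frac{\alpha_z(G)}{\mathbb E\alpha_z},e^{4k}\Big\},\qquad v_z(Y)=\min\Big\{\frac{\beta_z(Y)}{\mathbb E\beta_z},e^{4k}\Big\}.
$$

**Lemma B.5.** *If $C_1$ is large enough, then $\sum_zp_z\mathbb Eu_z\ge0.94$ and $\sum_zp_z\mathbb Ev_z\ge0.94$.*

*Proof.* The mechanism $K(z|S)=\alpha_z(S)\,\mathbb E\beta_z$ is $(\varepsilon,\delta)$-DP. For this mechanism, let $F_z(G)=f_z(G\Lambda^{1/2})$.

Where $G_L$ has rank $d$, we can write $G+\Delta=G(I+G^+\Delta)$, with $G^+$ the pseudoinverse. By Lemma B.3, $F_z$ is differentiable there, with gradient at most $1/\sigma_{\min}(G_L)$ times a factor independent of $G$. The remaining matrices form a set of codimension at least two, so $F_z\in W^{1,2}$ by (F2).

Entries of $\Lambda$ in adjacent levels have ratio at most $8$. For $a,b$ ranging over levels $i,i+1$, this gives the pointwise bound

$$
\sum_{a,b}|R_{ab}F_z|^2\le9|\mathcal D_{i+1}f_z|^2.
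$$

The last diagonal block of $\mathcal D_Lf_z$ is $G_L^\top\nabla_{G_L}F_z$, so $|\nabla_{G_L}F_z|\le|\mathcal D_Lf_z|/\sigma_{\min}(G_L)$. Lemma B.3 and (F2) now give $\sum_z\mathcal E(F_z)\le ChL^3$. By Lemma B.4, for large $C_1$,

$$
\sum_z\|F_z^{>k}\|_2^2\le ChL^4/k\le10^{-3}.\tag{3}
$$

Let $\Omega_z=\{F_z^2>e^{4k}p_z\}$. Since $\|F_z\|_2^2\le p_z$, this set has measure at most $e^{-4k}$. By Hölder's inequality and (F3),

$$
\|F_z\mathbf 1_{\Omega_z}\|_2^2\le2\cdot3^ke^{-2k}p_z+2\|F_z^{>k}\|_2^2 .
$$

These terms sum to at most $0.01$. Lemma B.2(a) gives $p_zu_z\ge F_z^2$ outside $\Omega_z$, and $\sum_zF_z^2\ge0.95$. This proves the first claim.

For Bob, apply Lemma B.2 to $K(z|T)=\beta_z(T)\,\mathbb E\alpha_z$. His records are functions of Gaussians with mean $Y$ and covariance $t_*I$, so $\sum_z|\nabla_Yf_z|^2\le Ch/t_*$. Regard $F_z=f_z(Y)$ as a function of the Gaussian pair $(H,\Gamma)$. The chain rule and (F2) give

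$$
\sum_z\|\nabla F_z\|_2^2\le\big(t_*+4t_*^2\,\mathbb E\|H\|^2\big)\,Ch/t_*\le Ch .
$$

By (F3), the bound (3) holds again, and the same truncation proves the second claim. $\square$

The last lemma shows that a bounded product of this kind is almost as likely in the planted case as in the null case. Its proof reveals $Y$ gradually, as in stochastic localization (Eldan, 2013).

**Lemma B.6.** *Suppose that $d/k^3$ is large enough. Let $u(G)$ and $v(Y)$ take values in $[0,e^{4k}]$ and have means at most one. In the planted case, $\mathbb E[uv]\ge\mathbb Eu\,\mathbb Ev-0.02$.*

*Proof.* We may assume $\mathbb Eu\ge0.01$. Put $\tilde u=\mathbb E[u|G_1]/\mathbb Eu\le e^{5k}$. Let $X=G_1G_1^\top$ and $Y_t=tX+\mathsf B_t$, where $\mathsf B$ is standard Brownian motion on symmetric matrices. We may take $Y=Y_{t_*}$.

Given the path up to time $t$, the matrix $G_1$ has law

$$
\mu_t(dg)\propto\exp\Big(-\tfrac12|g|^2+\operatorname{Tr}[g^\top Y_tg]-\tfrac t2|gg^\top|^2\Big)\,dg .
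$$

Put $U_t=\int\tilde u\,d\mu_t$ and $\nu_t=\tilde u\mu_t/U_t$. Stop at time $t_*$, or earlier if $U_t$ reaches $0.99$ or $\|Y_t\|$ reaches $1/4$.

The function $|gg^\top|^2$ is the fourth power of the Schatten 4-norm, so it is convex. Up to the stopping time, $\mu_t$ therefore satisfies (F4) with $a=1/2$. It is even, so it has mean zero. Also $\mathrm{KL}(\nu_t\|\mu_t)\le\log(e^{5k}/0.99)\le6k$.

Couple $g\sim\mu_t$ with $g+\Delta\sim\nu_t$ so that $\mathbb E|\Delta|^2\le24k$. For symmetric $A$ with $|A|=1$, the covariance bound gives $\mathbb E|Ag|^2\le2k$. Hence

$$
\langle A,\mathbb E_{\nu_t}X-\mathbb E_{\mu_t}X\rangle=2\,\mathbb E\langle\Delta,Ag\rangle+\mathbb E\langle\Delta,A\Delta\rangle\le2\sqrt{48}\,k+24k\le38k .
$$

By (F5) and Itô's formula, the stopped process satisfies $\log U_t=\mathsf M_t-\frac12\langle\mathsf M\rangle_t$. Here $\mathsf M$ is a continuous martingale with $\langle\mathsf M\rangle\le(38k)^2t_*\le6k^2/d$.

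To reach $U_t=0.99$, it must reach $\mathsf M_t\le-0.005$. The exponential martingale inequality bounds the probability of this by $e^{-d/(Ck^2)}$.

By (F2) and Lévy's maximal inequality, except with probability $3e^{-d/2}$,

$$
\sup_{t\le t_*}\|Y_t\|\le9dt_*+3\sqrt{dt_*}<\tfrac14 .
$$

For large $d/k^3$, we conclude that $\Pr[U_{t_*}<0.99]\le0.01\,e^{-4k}$. Finally,

$$
\mathbb E[uv]=\mathbb Eu\;\mathbb E[vU_{t_*}]\ge0.99\,\mathbb Eu\,(\mathbb Ev-0.01)\ge\mathbb Eu\,\mathbb Ev-0.02.\qquad\square
$$

*Proof of Theorem 5.1.* Let $p_z'$ be the planted probability of the transcript $z$. By Lemma B.6,

$$
p'_z=\mathbb E[\alpha_z(G)\beta_z(Y)]\ge p_z\,\mathbb E[u_zv_z]\ge p_z\,(\mathbb Eu_z+\mathbb Ev_z-1.02).
$$

By Lemma B.5, the two laws of the transcript have total variation distance

$$
\sum_z(p_z-p_z')_+\le0.14.\tag{4}
$$

It remains to compare the values of $\Phi$. Below, $o(1)$ tends to zero in probability as $d\to\infty$, uniformly over the permitted parameters.

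By (F2), with probability $1-o(1)$ none of Bob's records is replaced by $I/2$. The Gaussian matrices $\Gamma,\Gamma_w$ then contribute a centered term of variance at most $2t_*$ to $\operatorname{Tr}[\bar E\bar\rho]$. Thus

$$
\Phi=\tfrac12+t_*\operatorname{Tr}[HH^\top\bar\rho]+o(1).
$$

In the null case, the middle term is nonnegative with mean $t_*k=o(1)$.

In the planted case, use $\bar\rho\ge\rho(B)/\sqrt2$ and $BB^\top\ge G_1G_1^\top/k$. Since $G_1$ has rank at most $k$,

$$
t_*\operatorname{Tr}[G_1G_1^\top\bar\rho]\ge\frac{t_*|G_1|^4}{\sqrt2\,k^2|B|^2}\ge\frac{6}{256\sqrt2\,\pi^2}-o(1).
$$

Here we used $|G_1|^2=(1+o(1))kd$ and $|B|^2\le(\pi^2/6+o(1))d$. The constant on the right exceeds $1/600$.

Suppose that the protocol had error at most $1/2000$ with probability at least $2/3$ on every input. Its output would exceed $\frac12+\frac1{1200}$ with probability at least $\frac23-o(1)$ in the planted case, and at most $\frac13+o(1)$ in the null case. For large $C_0$, this contradicts (4). $\square$
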